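# The Exact Variance Limit of Doubly Adaptive Independent Metropolis Sampling

Claude

*Autonomous unpublished manuscript*

***Abstract*—The IA²RMS sampler of Martino, Read and Luengo learns its proposal from the point discarded at each Metropolis step, with the aim of performing like an i.i.d. sampler. We determine how far this mechanism can go. Let $\sigma_2$ and $\sigma_1$ be the standard deviation and the mean absolute deviation of an integrand under the target. From a stationary start, a sampler that ignores these discarded points, such as ARMS, has mean squared error (MSE) at least $\sigma_2^2/N$ after $N$ steps. A sampler that uses them has MSE at least $\sigma_1^2/(N+1)$. We prove that the second bound is asymptotically attained, for every target density and every integrand with finite moments of all orders, by proposals tailored to both. Thus the unweighted average of an adaptive independence sampler can beat i.i.d. sampling by an arbitrarily large factor, and its exact limit is the variance of optimal self-normalized importance sampling. For bounded integrands and positive Lipschitz targets on a compact interval, the limit is attained without prior knowledge of the target, at one target evaluation per step.**

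***Index Terms*—Adaptive MCMC, adaptive rejection Metropolis sampling, asymptotic variance, importance sampling, independence sampler, lower bounds.**

## I. Introduction

Markov chain Monte Carlo (MCMC) methods with self-tuning proposals are standard tools in Bayesian inference. A well-known example is adaptive rejection Metropolis sampling (ARMS) [2], which refines its proposal at the points that fail a rejection sampling (RS) test. Martino, Read and Luengo [1] observed that this adaptation can stall, and they added a second one. Each Metropolis-Hastings (MH) step compares two points, keeps one and discards the other. Their algorithm, IA²RMS, also learns from the discarded point. It thereby enters the framework of Holden, Hauge and Holden [3], where the proposal may depend on every generated point except the current state.

The ideal pursued in [1] is exact sampling, with a proposal equal to the target and zero correlation. For a fixed proposal nothing better is possible. The independent MH kernel is a positive operator [4], so its averages never beat i.i.d. sampling. Nor do they beat self-normalized importance sampling (IS) with the same proposal [5]. For certain other adaptive algorithms, adaptation is known never to reduce the variance below that of the limiting kernel [6].

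Existing improvements change either the estimator or the acceptance rule. Rao-Blackwellization [7] is of the first kind. So are the control variates of Liu, Dellaportas and Titsias [8], which allow an independence sampler to beat i.i.d. sampling. Self-repellent samplers [9], [10] are of the second kind, since they tilt the target according to the past trajectory.

In this paper the estimator is the plain average and the acceptance rule is the usual one for the true target. Only the construction of the proposals is free. We prove three results.

1. From a stationary start, i.i.d. sampling is the limit for samplers that adapt like ARMS. It is also the asymptotic limit for samplers whose proposals converge to the target.
2. From a stationary start, every sampler in the framework of [3], including IA²RMS, obeys a finite-sample lower bound given by the IS variance of its average proposal.
3. This bound is sharp. For integrands with moments of all orders, every finite IS covariance matrix is attained asymptotically by a suitably designed sampler, and so is the optimal IS variance.

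The gain is possible because a discarded point may be a former state. The proposal cannot know where the chain is. However, it can know where the chain *would have been*, for each possible current position, and it can use this information to balance the running sum. To our knowledge, neither this effect nor its exact size has been established before. All the results concern stand-alone use of the sampler.

Section II defines the class of algorithms and proves the limitation of a single adaptation. Section III states the main results, Section IV gives two examples, and Section V concludes. The longer proofs are in the Appendix.

## II. Problem Statement and Background

### A. Estimators and Benchmarks

Let $p_o\propto p$ be a probability density function (pdf) that is positive on a Borel set $\mathcal X\subseteq\mathbb R^D$. We write $P$ for its law and $P(g)=\int gp_o$. Given $f:\mathcal X\to\mathbb R^m$ in $L^2(P)$, let $\mu=P(f)$ and $\bar f=f-\mu$. The estimator is
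$$\hat\mu_N=\frac1N\sum_{n=1}^Nf(x_n).$$
Table I collects the notation. The symbol $|\cdot|$ denotes the Euclidean norm and $\succeq$ the positive semidefinite order.

**TABLE I. Main notation**

| Symbol | Meaning |
|---|---|
| $\Gamma_N=\mathrm E[(\hat\mu_N-\mu)(\hat\mu_N-\mu)^{\mathsf T}]$ | Error matrix, with trace $\mathrm{MSE}_N$ |
| $C=P(\bar f\bar f^{\mathsf T})$ | Covariance for i.i.d. sampling, with trace $\sigma_2^2$ |
| $\Sigma(q)=\int\bar f\bar f^{\mathsf T}p_o^2/q$ | Asymptotic covariance of self-normalized IS with proposal $q$ |
| $\sigma_1=P(\lvert\bar f\rvert)$ | Mean absolute deviation |

By the Cauchy-Schwarz inequality, $\operatorname{tr}\Sigma(q)\ge\sigma_1^2$. Equality holds for the classical optimal proposal $q\propto|\bar f|p_o$ [11].

### B. Adaptive Independent Metropolis Schemes

A *scheme* is any algorithm of the form shown in Table II. These are the independent-proposal algorithms of [3], with auxiliary randomness allowed. The rules in step 1 are arbitrary and may depend on $p_o$ and $f$. A *stationary start* means $x_0\sim P$.

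**TABLE II. Iteration $n$ of a scheme (the history $H_0$ is empty)**

> 1. Draw an auxiliary variable $\omega_n$, whose law given the whole past depends only on $H_{n-1}$. Build a pdf $q_n$ on $\mathcal X$ from $(H_{n-1},\omega_n)$.
> 2. Draw $z_n\sim q_n$.
> 3. With probability $\min\left[1,\dfrac{p(z_n)q_n(x_{n-1})}{p(x_{n-1})q_n(z_n)}\right]$, set $(x_n,y_n)=(z_n,x_{n-1})$. Otherwise, set $(x_n,y_n)=(x_{n-1},z_n)$.
> 4. Set $H_n=(H_{n-1},\omega_n,y_n)$.

The following invariance property is essentially Theorem 1 of [3].

**Lemma 1.** *From a stationary start, $x_n\sim P$ is independent of $H_n$, and $y_n\sim q_n$ given $(H_{n-1},\omega_n)$.*

*Proof.* By induction, given $(H_{n-1},\omega_n)$, the pair $(x_{n-1},z_n)$ has density $p_o(x)q_n(z)$. Step 3 exchanges the two coordinates on a part of this law with density $\min[p_o(x)q_n(z),p_o(z)q_n(x)]$. This density is symmetric, so $(x_n,y_n)$ has the same product law. ∎

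### C. ARMS and IA²RMS

Both algorithms draw from an unnormalized function $\pi_t$ until a candidate passes the RS test, and they update $\pi_t$ after each failure. We assume that they are well defined, i.e., that each $\pi_t$ is integrable and the RS loop ends. The initial support set is chosen independently of $x_0$.

Let $\omega_n$ list the failed candidates of iteration $n$. Given this list, the successful candidate has density $q_n\propto\min[p,\pi_t]$, and the MH test of both algorithms is step 3 for this $q_n$ (cf. [12]). For IA²RMS, $\omega_n$ also contains the uniform variable that decides whether $y_{n-1}$ becomes a support point. Hence both algorithms are schemes, for any construction of $\pi_t$. Failed RS candidates are not counted in $N$, which only strengthens our lower bounds.

### D. Structural Limitation of a Single Adaptation

We call a scheme *singly adaptive* if step 1 never uses $y_1,y_2,\ldots$. ARMS is singly adaptive, and so is any deterministic sequence of proposals.

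**Theorem 1.** *From a stationary start, every singly adaptive scheme satisfies $\Gamma_N\succeq C/N$ for all $N$.*

*Proof.* By projection, assume that $f$ is scalar and centered, and let $S_n=\sum_{k=1}^nf(x_k)$. Condition on all the $\omega_n$. The chain is then Markov, with $P$-reversible kernels $K_n$. With $r=q_n/p_o$,
$$\langle g,K_ng\rangle\ge\iint g(x)g(z)\min[r(x),r(z)]\,P(dx)P(dz)=\int_0^\infty P(g1_{r>u})^2\,du\ge0.$$
Thus $0\preceq K_n\preceq I$ on $L^2(P)$, and therefore $I-K_n^2\succeq(I-K_n)^2$.

Let $g_n(x)=\mathrm E[S_n\mid x_n=x]$. Then $g_1=f$, $g_{n+1}=K_{n+1}g_n+f$, and
$$\mathrm ES_{n+1}^2-\mathrm ES_n^2=\|g_{n+1}\|^2-\|K_{n+1}g_n\|^2.$$
Summing over $n$ gives
$$\mathrm ES_N^2\ge\|g_N\|^2+\sum_{n<N}\|g_n-K_{n+1}g_n\|^2.$$
The $N$ functions on the right add up to $Nf$, so their squared norms add up to at least $N\|f\|^2$. ∎

## III. The Limit of Double Adaptation

### A. Lower Bound

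**Theorem 2.** *Consider any scheme with a stationary start, and let $\bar q_N=\big(p_o+\sum_{n=1}^N\mathrm Eq_n\big)/(N+1)$. For all $N$ and all $f\in L^2(P)$,*
$$\Gamma_N\succeq\frac{\Sigma(\bar q_N)}{N+1},\qquad\text{and hence}\qquad\mathrm{MSE}_N\ge\frac{\sigma_1^2}{N+1}.\tag{1}$$

**Corollary 1.**

*(a) From a stationary start, if $\mathrm E\|q_n-p_o\|_1\to0$, then $\liminf N\,\mathrm{MSE}_N\ge\sigma_2^2$.*

*(b) From any start, let $\epsilon_n=\mathrm E\|\mathrm{Law}(x_n\mid H_n)-P\|_{\rm TV}$. If $f$ is bounded and $\epsilon_n=o(1/n)$, then $\liminf N\,\mathrm{MSE}_N\ge\sigma_1^2$. The condition on $\epsilon_n$ holds if there is a constant $a>0$ with $q_n\ge ap_o$ for all $n$.*

The proofs are in Appendix A. Theorem 1 and part (a) show what is needed to beat i.i.d. sampling asymptotically. A scheme must use the second adaptation of [1], and its proposals must *not* converge to the target.

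### B. Proposal Construction

A *restriction scheme* uses only proposals of the form $P(\cdot\mid B_t)$, where the set $B_t$ is chosen from the history. Such a candidate is accepted exactly when $x_{t-1}\in B_t$. Consequently, the previous state can be recovered from the current one:
$$x_{t-1}=\begin{cases}y_t,&x_t\in B_t,\\x_t,&x_t\notin B_t.\end{cases}\tag{2}$$
Define the *ledger* by $h_0=0$ and
$$h_t(x)=f(x)+\begin{cases}h_{t-1}(y_t),&x\in B_t,\\h_{t-1}(x),&x\notin B_t.\end{cases}\tag{3}$$
This is a controlled version of resampling in the Moran model [13]. The ledger depends only on the history, so it may be used to choose $B_{t+1}$. Nevertheless, (2) gives
$$S_t:=\sum_{k=1}^tf(x_k)=h_t(x_t).$$

Let $\bar h_t=P(h_t)$, and assume a stationary start. By Lemma 1,
$$\bar h_t-\bar h_{t-1}-\mu=P(B_t)\,\big[h_{t-1}(y_t)-P(h_{t-1}\mid B_t)\big]\tag{4}$$
is a martingale difference with respect to the history, and
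$$\operatorname{Cov}(S_t)=\operatorname{Cov}(\bar h_t)+\mathrm E\operatorname{Cov}_P(h_t).\tag{5}$$
We therefore want small increments in (4) and a nearly constant final ledger.

### C. Attaining the Bound

**Theorem 3.** *Let $p_o$ be any target pdf, and let $f$ have finite moments of all orders under $P$.*

*(a) For every pdf $q>0$ on $\mathcal X$ with $\operatorname{tr}\Sigma(q)<\infty$, there is a restriction scheme such that $N\Gamma_N\to\Sigma(q)$ and $\sqrt N(\hat\mu_N-\mu)\Rightarrow\mathcal N(0,\Sigma(q))$.*

*(b) There is a restriction scheme such that $N\,\mathrm{MSE}_N\to\sigma_1^2$.*

*These schemes depend on $p_o$ and $f$. They satisfy $x_n\sim P$ for all $n\ge1$, from any initial state.*

Together, Theorems 2 and 3 show that, for these integrands and a stationary start,
$$\min_{\text{schemes}}\ \liminf_{N\to\infty}N\,\mathrm{MSE}_N=\big(P|f-\mu|\big)^2.$$

The schemes are built from blocks with three phases (Appendices B and C). A short first phase gives the ledger values a smooth distribution. In the second phase, which takes almost all the time, each state is held for a period roughly proportional to its IS weight. The sets $B_t$ join regions whose ledger values were nearly equal when they were last used, so that (4) is close to a single IS term. A short third phase flattens the ledger by feedback.

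Knowledge of the target can be replaced by interpolation at discarded points, in the spirit of [1].

**Theorem 4.** *Let $f:[0,1]\to\mathbb R^m$ be bounded and Borel. There is a scheme whose proposals depend only on $f$, the discarded points, and the values of $p$ at those points, with the following property. For every positive Lipschitz $p$ on $[0,1]$ and every initial state, $N\,\mathrm{MSE}_N\to\sigma_1^2$. The scheme evaluates $p$ at $x_0$ and once per iteration.*

The proof is in Appendix D.

## IV. Examples

### A. Rare Event

An elementary rule already gives an unbounded gain. Divide $\mathcal X$ into $k\ge2$ cells of equal probability. Let $A$ be one of them, and take $f=1_A$ and a stationary start. At each step, let $B_t$ be the union of $A$ and a cell with the smallest ledger value among the other cells. The ledger stays constant on each cell.

Let $g_t\ge0$ be the ledger value on $A$ minus the minimum over the other cells. This minimum never decreases. The events $\{y_t\in A\}$ are independent with probability $1/2$. If $y_t\in A$, then $g_t\le g_{t-1}+1$, and otherwise $g_t=1$. Hence $\Pr(g_t\ge i)\le2^{1-i}$ and $\mathrm Eg_t^2\le6$.

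The increment (4) equals $\pm g_{t-1}/k$. Every ledger value is a present or former value on $A$, so the range of $h_N$ is at most $\max_{t\le N}g_t$. By (1) and (5),
$$\frac{4(1-1/k)^2}{k^2(N+1)}\le\mathrm{MSE}_N\le\frac6{k^2N}+O\!\left(\frac{\log^2N}{N^2}\right),$$
with an absolute constant in the last term.

By comparison, i.i.d. sampling has MSE $(k-1)/(k^2N)$. For large $N$ the rule is better as soon as $k\ge8$, and its asymptotic gain is at least $(k-1)/6$.

### B. Mixture of Gaussians

The first experiment in [1] estimates the mean $\mu=1.6$ of
$$0.3\,\mathcal N(-5,1)+0.3\,\mathcal N(1,1)+0.4\,\mathcal N(7,1)$$
with $N=5000$. Direct calculation gives $\sigma_2^2=25.84$ and $\sigma_1^2\approx19.55$.

From a stationary start, the lower bound on the MSE is therefore about $0.0052$ for every version of ARMS and $0.0039$ for every version of IA²RMS. For reference, the best value reported for IA²RMS in [1] is $0.007$. Theorem 3 shows that $\sigma_1^2$ is the sharp asymptotic constant for this example.

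## V. Conclusions

Learning from the points discarded by the MH step changes the limit of an independence sampler. The best asymptotic variance drops from the variance of the integrand to its squared mean absolute deviation. This gain is lost if the proposal converges to the target.

The general construction establishes the limit but is not intended as a practical method. It is tailored to the integrand, its proved rate of approach is slow, and we have not charged for maintaining the ledger. Finding inexpensive rules, like that of Section IV-A, for general integrands remains open.

## Appendix

### A. Proofs of the Lower Bounds

*1) Theorem 2:* By projection, assume that $f$ is scalar and centered. For a bounded function $\varphi$, define
$$T_n=\varphi(x_0)+\sum_{k=1}^n\Big[\varphi(z_k)-\int\varphi q_k\Big].$$
This is a martingale with respect to the whole past, including the states, and $\mathrm ET_N^2\le(N+1)\int\varphi^2\bar q_N$.

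Since $(x_k,y_k)$ is a permutation of $(x_{k-1},z_k)$,
$$T_n=\varphi(x_n)+\sum_{k=1}^n\Big[\varphi(y_k)-\int\varphi q_k\Big].\tag{6}$$
The sum in (6) is a function of $H_n$. For $n\le N$, Lemma 1 gives
$$\mathrm E[f(x_n)T_N]=\mathrm E[f(x_n)T_n]=P(f\varphi).$$
Averaging over $n$ and applying the Cauchy-Schwarz inequality,
$$P(f\varphi)^2\le(N+1)\,\mathrm{MSE}_N\int\varphi^2\bar q_N.\tag{7}$$
Take $\varphi=\psi1_{|\psi|\le b}$ with $\psi=fp_o/\bar q_N$. Then $P(f\varphi)=\int\varphi^2\bar q_N$, and this quantity increases to $\Sigma(\bar q_N)$ as $b\to\infty$. ∎

*2) Corollary 1:* For (a), apply (7) to each centered coordinate with $\varphi=f1_{|f|\le b}$. Let $N\to\infty$ and then $b\to\infty$.

For (b), use the vector function $\varphi=\bar f/|\bar f|$, set to zero where $\bar f=0$. Then $\mathrm E|T_n|^2\le n+1$, so the sum in (6) has $L^2$ norm $O(\sqrt n)$. Moreover, $\mathrm E[\bar f(x_n)\mid H_n]$ has $L^2$ norm $O(\sqrt{\epsilon_n})$. Hence
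$$\mathrm E\langle\bar f(x_n),T_N\rangle=\sigma_1+O(\sqrt{n\epsilon_n}),$$
and we conclude as before.

The last assertion is the regeneration argument of [3]. If $q_n\ge ap_o$, the candidate is accepted whenever the uniform variable of the MH test is at most $ap_o(z_n)/q_n(z_n)$. This event has conditional probability $a$. On it, $x_n\sim P$ independently of $H_n$, and this property persists by the proof of Lemma 1. Thus $\epsilon_n\le(1-a)^n$. ∎

### B. Construction of One Block

**Proposition 1.** *Fix integers $m,J\ge1$. For each $n$, consider a target $P$, a function $f$ with finitely many values in $\mathbb R^m$, and a function $\tau:\mathcal X\to\{1,\ldots,J\}$. All three may depend on $n$. Assume that*
$$P(f)=0,\qquad C=P(ff^{\mathsf T})\succeq I/J,\qquad P(\tau=1)\ge1/J,$$
*and that $K:=\max(1,\sup|f|)=n^{o(1)}$. Then there are $n$-step restriction schemes such that, from a stationary start,*
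$$\mathrm E[S_nS_n^{\mathsf T}]=n\Sigma_\tau+o(n),\qquad\Sigma_\tau:=P(1/\tau)\,P(\tau ff^{\mathsf T}).$$

*1) Conventions:* We take $n$ large. Constants may depend on $m$ and $J$. We write $a\lesssim b$ for $a\le n^{o(1)}b$, and we call a quantity *negligible* if it is $O(e^{-c\log^2n})$ for some $c>0$. Null sets are ignored. Set
$$R=\lfloor n^{1/(60m)}\rfloor,\qquad W=\lfloor n/R^9\rfloor,\qquad M=R^5W\sim n/R^4.$$

We use three operations.

- To *split a set evenly* is to divide it into parts of equal mass, on each of which $(f,\tau)$ has the same conditional law as on the whole set. This is possible because $P$ has no atoms and $(f,\tau)$ takes finitely many values.
- To *sweep* a list of disjoint sets is to use each of them once as $B_t$.
- An *idle step* uses a set on which $h_{t-1}$ and $f$ are both constant. It gives $h_t=h_{t-1}+f$ and $f(x_t)=f(x_{t-1})$, and it leaves $\bar h$ unchanged.

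Every decision below depends on finitely many possible outcomes, so the scheme is measurable.

*2) Tools:* Let $d_2$ be the quadratic Wasserstein distance. Its square is jointly convex, and convolution with a common law does not increase it. We need three further facts.

**(F1)** (Zhai [14].) Let $Y_1,\ldots,Y_k$ be i.i.d. centered vectors in $\mathbb R^m$, with covariance $C$ and $|Y_i|\le K$. Then
$$d_2\Big(\mathrm{Law}\sum_iY_i,\ \mathcal N(0,kC)\Big)\le5\sqrt m\,K(1+\log k).$$

**(F2)** Let $\gamma_0=\mathcal N(0,\rho^2I)$, and let $Y$ be centered with $|Y|\le b\le\rho$. Then
$$d_2^2(\gamma_0*\mathrm{Law}\,Y,\gamma_0)\le2b^4/\rho^2.$$

This follows by a standard argument (cf. [16]). Talagrand's inequality [15] bounds the left side by $2\rho^2$ times the relative entropy with respect to $\gamma_0$. The relative entropy is at most the $\chi^2$ divergence. With $Y'$ an independent copy of $Y$, this divergence equals $\mathrm Ee^{\langle Y,Y'\rangle/\rho^2}-1\le b^4/\rho^4$.

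**(F3)** Let $\hat\nu$ be the empirical law of $W$ independent vectors of norm $\lesssim R^4$. Then $\mathrm Ed_2^2(\hat\nu,\mathrm E\hat\nu)\lesssim R^{-10}$.

To see this, cover the range by $\Lambda\lesssim R^{9m}$ cubes of side $R^{-5}$. The absolute differences between the masses that the two laws give to the cubes have expected sum at most $\sqrt{\Lambda/W}$. Matching mass within cubes first gives a cost $\lesssim R^{-10}+R^8\sqrt{\Lambda/W}\lesssim R^{-10}$.

*3) Phase I, Smoothing:* Split $\mathcal X$ evenly into $M/R=R^4W$ *columns*. Sweep them $R^4+1$ times, always in the same order. This takes $t_1\le2R^3M$ steps.

By Lemma 1, the values $f(y_t)$ in this phase are i.i.d., with the law of $f$ under $P$. Give each column the *label*
$$u=\frac1R\sum f(y_t),$$
where the sum runs over its last $R^4$ uses. Consecutive uses are $M/R$ steps apart, so (3) gives $|h_{t_1}-Mu|\le2KM/R$ on the column.

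The labels are i.i.d. and bounded by $KR^3$. By (F1), their law is at distance $\lesssim1/R$ from $\gamma:=\mathcal N(0,R^2C)$. Every increment (4) in this phase has norm at most $K$, so
$$\mathrm E|\bar h_{t_1}|^2\lesssim R^3M\le n/R.\tag{8}$$

*4) Phase II, Matching:* Let $A_i=\{\tau=i\}$, $\beta=P(1/\tau)$ and $\alpha_i=P(A_i)/(i\beta)$. Indices with $\alpha_i=0$ are omitted. Note that $\sum_i\alpha_i=1$ and $\alpha_1\ge1/J$.

Split each column evenly into $R$ pieces. Arrange these $M$ pieces into $R^5$ *tracks*, each made of $W$ pieces from distinct columns. Split the intersection of each piece with $A_i$ evenly into $i$ *slots* of type $i$, indexed by the residues modulo $i$. Each slot has mass $\beta\alpha_i/M$ and inherits the label of its column. The $W$ slots of a track that share a type and a residue form a *lane*.

The phase consists of $L$ rounds of $M$ steps. Here $L\le2R^4$ is the largest number that leaves enough time for Phase III. In round $s$, track $e\in\{0,\ldots,R^5-1\}$ is served in a window of $W$ steps that opens at time $t_1+(s-1)M+eW$. The service is as follows.

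- For each $i$, take the lane of type $i$ and residue $s\bmod i$. Order its slots so that the matching of its labels with those of the type 1 lane minimizes the sum of squared distances.
- At the $j$-th step of the window, let $B_t$ be the union of the $j$-th slots of these lanes.
- If $y_t$ falls in a slot of type $i$ with label $u$, give every slot in $B_t$ the new label $u+c_{s,i}f(y_t)$, where $c_{s,i}=\min\{i,\ s-1+e/R^5\}$.

Thus $Mc_{s,i}$ is the time between the openings of the two windows in which the slot is successively used. For the first use, it is measured from $t_1$. For $s>J$ we have $c_{s,i}=i$.

Consider a slot with label $u$. Let $t'$ be the opening time of the window in which it was last used, or $t'=t_1$ if it has not been used. For $x$ in this slot,
$$|h_t(x)-Mu-(t-t')f(x)|\le2KM/R+2KWL\lesssim M/R.\tag{9}$$
Indeed, the initial error is at most $2KM/R$. By (3), the position of a step within its window adds at most $2KW$ per round.

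Every $B_t$ has mass $\beta/M$. On $B_t$, the pair $(f,\tau)$ has the same law as under $P(dx)/(\beta\tau(x))$. Hence the variables
$$Z_t=\beta\,\tau(y_t)f(y_t)$$
are i.i.d., with mean zero and covariance $\Sigma_\tau$. We next show that they approximate the increments (4).

*5) Distribution of the Labels:* Fix a track. For $s\ge1$, let $\hat\nu_s$ be the empirical law of the $W$ labels created in round $s$. For $s\le0$, let it be the empirical law of the initial labels. The lane of type $i$ used in round $s$ carries the labels of $\hat\nu_{s-i}$.

Let $\lambda_{s,i}$ be the law of $c_{s,i}f$ under $P(\cdot\mid A_i)$. Given the history at the opening of the window, the new labels are independent, and the mean of $\hat\nu_s$ is
$$\sum_i\alpha_i\,\hat\nu_{s-i}*\lambda_{s,i}.\tag{10}$$
This holds whatever matching was chosen.

Define deterministic laws by $\nu_s=\gamma$ for $s\le0$ and $\nu_s=\sum_i\alpha_i\nu_{s-i}*\lambda_{s,i}$ for $s\ge1$. Then $\nu_s=\gamma*\mathrm{Law}\,U_s$ for a variable with $|U_s|\le K\max(s,0)$.

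Put $\delta_s=(\mathrm Ed_2^2(\hat\nu_s,\nu_s))^{1/2}$. All labels are bounded by $K(R^3+L)$, so (F3) applies. Phase I and (F3) give $\delta_0\lesssim1/R$. By (10), convexity and (F3),
$$\delta_s\le\max_{r<s}\delta_r+n^{o(1)}R^{-5}.$$
Since $L\le2R^4$,
$$\max_{s\le L}\delta_s\lesssim1/R.\tag{11}$$

Let $\ell=\lceil\log^2n\rceil$. We claim that
$$d_2(\nu_{s-i},\nu_{s-1})\lesssim1/R\qquad(2\ell<s\le L,\ 1\le i\le J).\tag{12}$$
Put $s_0=s-\ell$. Unrolling the recursion down to $s_0$ gives
$$\nu_k=\sum_{r=s_0-J+1}^{s_0}\nu_r*\kappa_{k,r}\qquad(s_0-J<k<s).$$
The measures $\kappa_{k,r}$ are nonnegative and supported in the ball of radius $K(\ell+J)$. Fix $r$, and let $a_k$ and $b_k$ be the mass and the first moment of $\kappa_{k,r}$. With $v_i=iP(f\mid A_i)$, we have, for $k>s_0$,
$$a_k=\sum_i\alpha_ia_{k-i},\qquad b_k=\sum_i\alpha_ib_{k-i}+\sum_i\alpha_iv_ia_{k-i}.$$

Each of $a_{k+1},\ldots,a_{k+J}$ is a convex combination of $a_{k-J+1},\ldots,a_k$ that gives weight at least $J^{-J}$ to $a_k$. So the diameter of $J$ consecutive terms contracts by a factor $1-J^{-J}$ every $J$ steps. Since $\sum_i\alpha_iv_i=P(f)/\beta=0$, the last sum in the recursion for $b_k$ is at most $JK$ times this diameter. The same contraction therefore applies to $b_k$, up to a geometrically decaying error. It follows that $|a_k-a_{k'}|$ and $|b_k-b_{k'}|$ are negligible for $k,k'\in[s-J,s-1]$.

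Now couple the mixtures $\nu_k$ and $\nu_{k'}$ component by component. If both masses for an index $r$ are at least $1/n$, the normalized versions of $\kappa_{k,r}$ and $\kappa_{k',r}$ have negligibly different means. The law $\nu_r$ has $\mathcal N(0,R^2I/J)$ as a convolution factor. By (F2), the two normalized components are thus at distance $\lesssim1/R$.

The remaining mass is $O(1/n)$. Couple it using a common Gaussian variable, at squared distance at most $(2KL)^2\lesssim R^8$. This proves (12).

*6) Variance and Range in Phase II:* Let $\zeta_t=\bar h_t-\bar h_{t-1}-Z_t$, which is a martingale difference. Let $u_i$ be the label of the type $i$ slot in $B_t$. For $s>J$, (4) and (9) show that $\zeta_t$ is the conditionally centered version of $\beta(u_{\tau(y_t)}-u_1)$ plus a term of size $\lesssim1/R$. Since the matchings are optimal,
$$\sum_{t\text{ in the window}}\mathrm E|\zeta_t|^2\lesssim W\Big[R^{-2}+\sum_i\alpha_i\,\mathrm Ed_2^2(\hat\nu_{s-i},\hat\nu_{s-1})\Big].$$
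For $s>2\ell$, this is $\lesssim W/R^2$ by (11) and (12). For $s\le2\ell$, the sum over a window is $\lesssim W$, because $d_2(\nu_k,\gamma)\le2K\ell$ for $k\le2\ell$ and $|c_{s,i}-i|\le J$. Therefore
$$\sum_{t\text{ in Phase II}}\mathrm E|\zeta_t|^2\lesssim n/R^2+M\lesssim n/R^2.\tag{13}$$

We also need a uniform bound on the ledger. Taking expectations in (10) shows that $\mathrm E\hat\nu_s$ is the law of an initial label plus an independent copy of $U_s$. Up to a last term of norm at most $JK$, the variable $U_s$ is a partial sum of at most $L$ i.i.d. centered vectors bounded by $JK$. By Hoeffding's inequality and a union bound, all labels are $O(KR^2\log n)$, except with negligible probability.

Insert fewer than $M$ idle steps, so that Phase III will end at time $n$. Set $\Delta_0=KR^2M\log^2n$. By (9), except with negligible probability, we now have
$$\sup|h|\le\Delta_0/8.\tag{14}$$
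If (14) fails, the scheme *aborts*, meaning that it idles until time $n$.

*7) Phase III, Feedback:* Define
$$\theta=\frac1{K^4\log^2n},\qquad\Delta_r=(1-\theta/2)^r\Delta_0,$$
$$V_r=\lceil\theta^2\Delta_r\rceil,\qquad I_r=\lceil2JK\theta\Delta_r\rceil.$$
Let $r_*\lesssim1$ be the first index with $\Delta_r\le n^{1/3}$. For $r=0,1,\ldots,r_*$, perform the following cycle.

**(i)** Split $\mathcal X$ evenly into $V_r$ new columns and sweep them. Call the end of this sweep *checkpoint $r$*, and let $\bar h^{(r)}$ be the ledger mean at that time. Put
$$b_j=P(h\mid\text{column }j)-\bar h^{(r)},$$
so that $\sum_jb_j=0$. Abort if $\max_j|b_j|>\Delta_r$. Stop if $r=r_*$.

**(ii)** For each column $j$ and each value $v$ of $f$, select the fraction
$$\phi_j(v)=\frac12+\frac{\langle b_j,C^{-1}v\rangle}{2JK\Delta_r}\in[0,1]$$
of the part of that column where $f=v$. Since $\sum_jb_j=0$, the union of the selected sets has mass $1/2$, and $f$ has the same law on it as under $P$. Split this union evenly into $V_r$ parts and sweep them.

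**(iii)** Perform $I_r$ idle steps.

Without an abort, the phase has a deterministic length $O(K\Delta_0)\lesssim R^2M$. In particular, $n-LM\lesssim n/R$.

At checkpoint $r$, the ledger on each column is a constant plus $kf$, for some $k\le V_r$. Hence
$$|h-\bar h^{(r)}-b_j|\le KV_r\quad\text{on column }j.\tag{15}$$
If there is no abort at checkpoint $r$, the ledger has diameter $O(\Delta_r)$ until the next checkpoint. At most $2V_r$ increments (4) in this period are nonzero, and each is $O(\Delta_r/V_r)$. By (14), the same bounds with $r=0$ hold in the first sweep. Thus
$$\sum_{t\text{ in Phase III}}\mathrm E|\bar h_t-\bar h_{t-1}|^2=O\Big(\sum_r\Delta_r^2/V_r\Big)=O(\Delta_0/\theta^3)\lesssim n/R^2.\tag{16}$$

*8) Probability of an Abort:* Let $j_r$ be the column that contains the state at checkpoint $r$, and put $G_r=b_{j_r}$. Let $\mathcal G_r$ be generated by $j_r$ and the history at that time. By (2), these determine all the states before the last sweep, so $(\mathcal G_r)$ is a filtration. By Lemma 1, given $\mathcal G_r$, the state has law $P(\cdot\mid\text{column }j_r)$.

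Let $x^*$ be the state after (ii). A state in the selected set is replaced by a fresh candidate, for which $f$ has mean zero. Any other state stays where it is. Therefore
$$\mathrm E[f(x^*)\mid\mathcal G_r]=P\big(f\,[1-\phi_{j_r}(f)]\big)=-\frac{G_r}{2JK\Delta_r}.$$
Between checkpoints $r$ and $r+1$, the running sum changes by $I_rf(x^*)+O(KV_r)$. Together with (15) and $S_t=h_t(x_t)$, this gives
$$G_{r+1}=(1-\theta)G_r+\xi_r-(\bar h^{(r+1)}-\bar h^{(r)})+O(KV_r),$$
where $\xi_r=I_r\big(f(x^*)-\mathrm E[f(x^*)\mid\mathcal G_r]\big)$. The $\xi_r$ are martingale differences for $(\mathcal G_r)$, of norm $O(K^2\theta\Delta_r)$. We set them to zero after an abort.

Let $\rho=(1-\theta)/(1-\theta/2)\le1-\theta/2$. If there is no abort before checkpoint $r$, then
$$\frac{G_r}{\Delta_r}=\rho^r\frac{G_0}{\Delta_0}+\sum_{k<r}\frac{\rho^{r-1-k}}{\Delta_{k+1}}\Big[\xi_k-(\bar h^{(k+1)}-\bar h^{(k)})+O(KV_k)\Big].$$
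We bound the four contributions separately.

- The initial term has norm at most $1/2$, by (14).
- The $\xi_k$ terms form a martingale sum whose squared increment bounds total $O(K^4\theta)=O(\log^{-2}n)$.
- The $\bar h$ terms, expanded into single steps, form a martingale sum with respect to the history. Their squared increment bounds total $O(\theta^{-3}n^{-1/3})$.
- The remainders total $O(K\theta)=o(1)$.

Apply Azuma's inequality to each coordinate of each martingale. It shows that the probability of reaching checkpoint $r$ with $|G_r|>\Delta_r$ is negligible. Given the history, $j_r$ is uniform on $V_r$ columns, so the probability of aborting at checkpoint $r$ is at most $V_r\le n$ times as large. The total probability of an abort is therefore negligible.

*9) Conclusion:* Without an abort, (15) gives $|h_n-\bar h_n|\le2n^{1/3}$. In every case $|h_n|\le Kn$. Hence the last term in (5) is $O(n^{2/3})$.

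By (8), (13) and (16), $\bar h_n$ is the sum of the $LM$ variables $Z_t$ plus a remainder with second moment $\lesssim n/R$. Since $\|\Sigma_\tau\|\lesssim1$ and $n-LM\lesssim n/R$,
$$\big\|\mathrm E[S_nS_n^{\mathsf T}]-n\Sigma_\tau\big\|\lesssim nR^{-1/2}.$$
This is $o(n)$, which proves Proposition 1. ∎

### C. Proof of Theorem 3

Center $f$ and restrict its values to the range of $C$. We may then assume that $C$ is invertible, since the case $f=0$ is trivial.

*1) Approximation of the Integrand:* All moments of $f$ are finite. Truncation, rounding and centering therefore give centered functions $f_n$, with finitely many values, such that $\sup|f_n|=n^{o(1)}$ and $\|f-f_n\|_{L^2(P)}\le1/n$. From a stationary start, the $n$-step sums of $f$ and $f_n$ differ by at most $1$ in $L^2$.

By Proposition 1, for any fixed bounded $\tau$ with $P(\tau=1)>0$, there are thus $n$-step schemes with $\operatorname{Cov}(S_n)/n\to\Sigma_\tau$ for $f$ itself.

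*2) Choice of $\tau$:* For each integer $a\ge2$, fix a set $E_a$ of mass $a^{-2}$ and put $\tau_a=1$ on it.

For part (a), let $w=p_o/q$, and put $\tau_a=\min\{\lceil aw\rceil,a^2\}$ outside $E_a$. Then $\tau_a/a\to w$ almost everywhere and $\tau_a/a\le w+1$. Outside $E_a$ we also have $a/\tau_a\le1/w+1$, while $E_a$ contributes $1/a$ to $P(a/\tau_a)$. Dominated convergence gives
$$\Sigma_{\tau_a}\to P(1/w)\,P(wff^{\mathsf T})=\Sigma(q).$$

For part (b), put $\tau_a=\lceil a/(|f|+1/a)\rceil$ outside $E_a$. Then
$$\sigma_1^2\le\operatorname{tr}\Sigma_{\tau_a}\le(\sigma_1+2/a)(\sigma_1+\sigma_2^2/a)\to\sigma_1^2.\tag{17}$$

*3) Concatenation:* A *block* consists of one step with $B=\mathcal X$, followed by one of the schemes above, run without using the earlier history. The first candidate is always accepted. Hence the blocks are independent, and all their states have law $P$.

By a diagonal choice, there are blocks of lengths $n_j\to\infty$ whose covariance per step tends to $\Sigma(q)$ in case (a). In case (b), its trace tends to $\sigma_1^2$. Use block $j$ at least once, and repeat it until the elapsed time exceeds $n_{j+1}^4$. Then pass to block $j+1$.

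All blocks begun by time $N$ have length $O(N^{1/4})$. The unfinished block therefore contributes $o(\sqrt N)$ in $L^2$, and the stated limits follow. The fourth moments of the block sums total $O(N^{7/4})=o(N^2)$, so Lyapunov's theorem gives the normal limit. ∎

*Remark.* The same limits hold with strictly positive proposals, which [1] requires. Replace $P(\cdot\mid B)$ by $(1-\delta)P(\cdot\mid B)+\delta P$. Each step can be coupled with the original one, with failure probability at most $2\delta$. The blocks remain independent and stationary, so it suffices to take $\delta$ small enough in each block.

### D. Proof of Theorem 4

As before, we may assume that $C$ is invertible. This reduction is the same for all positive targets.

*1) The Scheme:* Stage $i=1,2,\ldots$ uses a surrogate pdf $\widetilde\pi_i$, with $\widetilde\pi_1$ uniform. It consists of $4^i$ blocks of $i+2$ steps. Block $l$ uses the following proposals, always with the MH test for the true target.

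- One step uses $\widetilde\pi_i$.
- The next $i$ steps follow a restriction scheme designed for the target $\widetilde\pi_i$. It is chosen so that, for this target and a stationary start, $\operatorname{tr}\operatorname{Cov}(S_i)$ is within $1$ of its infimum.
- The last step uses the uniform law on the $l$-th of $4^i$ equal subintervals of $[0,1]$.

The last step always discards a point of that subinterval. Define $\pi_{i+1}$ there as the value of $p$ at this point, rounded up to a multiple of $4^{-i}$. Normalizing gives $\widetilde\pi_{i+1}$.

The surrogates range over a countable set, so these choices are measurable. Since $p$ is positive and Lipschitz, every realization satisfies
$$\sup_x\big|\log(\widetilde\pi_i(x)/p_o(x))\big|=O(4^{-i}).\tag{18}$$
From here on, constants may depend on $p$ and $f$.

*2) Ideal Blocks:* Couple each block with an ideal one, which uses the target $\widetilde\pi_i$ in its first $i+1$ steps and repeats its state in the last step. The two blocks share their candidates until they first disagree.

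Let $Y$ be the sum of $f-\int f\widetilde\pi_i$ over the ideal block. Given the past, $Y$ has mean zero and
$$\mathrm E[|Y|^2\mid\text{past}]=(i+2)(\sigma_1^2+o(1))\tag{19}$$
as $i\to\infty$, uniformly over realizations.

The lower bound in (19) follows from Theorem 2 and (18). For the upper bound, fix $\tau_a$ as in (17), and take any sequence of surrogates satisfying (18). Proposition 1 allows the target to vary with the length, so it applies to this sequence after $f$ is rounded and centered as in Appendix C. It bounds the upper limit of the second moment per step by $\operatorname{tr}\Sigma_{\tau_a}$. Now let $a\to\infty$.

*3) Coupling Error:* By (18), a candidate accepted in the ideal block is rejected in the real one with probability $O(4^{-i})$. When the common state lies outside the proposal set, both blocks reject. The last step can move the state only if it lies in the chosen subinterval, which has probability $O(4^{-i})$ for the ideal state.

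Thus each block disagrees with its ideal version with conditional probability $O(i4^{-i})$. The number of such blocks in stage $i$ is dominated by a binomial variable with $L^2$ norm $O(i)$, and each of them changes the sum by $O(i)$. Centering at $\mu$ instead of $\int f\widetilde\pi_i$ changes the sum by $O(i)$ per stage.

There are $O(\log N)$ stages up to time $N$. Hence $S_N-N\mu$ differs from the sum of the completed martingale differences $Y$ by $O(\log^3N)$ in $L^2$. By (19), $N\,\mathrm{MSE}_N\to\sigma_1^2$. ∎
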